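# On the Limits of Averaged Optimal Routing in Uniform Meshes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Averaged optimal routing serves $M$ traffic matrices with one set of routes, chosen to minimize the expected maximum channel load. We ask how good a guarantee it admits that is independent of the size of the network. On every network, its expected load is at most $(M+1)/2$ times that of routes specialized to each matrix. Our main result is that four-dimensional meshes with equal capacities are universal for this problem. Given any $M$ matrices on any directed capacitated network, there are $M$ matrices on a sufficiently large such mesh with the same achievable loads, to any desired accuracy. Consequently, the factor $(M+1)/2$ cannot be improved on these meshes. Three-dimensional meshes are universal in the same sense for planar networks with symmetric capacities. In two dimensions we construct explicit uncertainty sets that lose a factor $\Omega(\sqrt M)$. Throughout, routes may be split and need not be shortest, and the mesh may grow with $M$.**

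## I. Introduction

The routes of an interconnection network are often fixed before its traffic is known. The designer may nevertheless know a list of $M$ traffic matrices, such as the phases of an application, and the probability of each. Averaged optimal routing chooses the single routing that minimizes the expected maximum channel load over this *uncertainty set*. Its *loss* is the factor by which that expectation exceeds what could be achieved by rerouting for every matrix.

Michael, Tang and Suh [8] gave two performance bounds for this method and asked whether better guarantees are possible. Both bounds add up the demands of flows that are shared between matrices. Such a sum can grow with the network even when $M=2$.

It is not hard to remove the dependence on the network, and we begin by showing that the loss never exceeds $(M+1)/2$. However, the example that attains this value relies on one-way channels and a specially chosen topology. The networks evaluated in [8] are meshes, where all channels come in opposite pairs, all capacities are equal, and detours are plentiful. The classical lower bounds for meshes are only logarithmic, so one might hope for a much better guarantee there.

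The main contribution of this paper is to show that no better guarantee in terms of $M$ holds for meshes of any fixed dimension $d\ge4$ and unrestricted size. We prove that these meshes reproduce, to any accuracy, the entire tradeoff between the $M$ loads on an arbitrary directed network. The traffic alone has the effect of missing links, unequal capacities and one-way channels. In dimensions two and three we prove that the loss can be $\Omega(\sqrt M)$. This rules out a polylogarithmic guarantee in $M$, but leaves the exact order in those dimensions open.

## II. Related Work

Minimizing expected cost over several traffic matrices was studied for intra-domain routing in [13] and for on-chip networks in [7]. The closest work to ours is [8], whose formulation we use. Its bounds remain useful when little demand is shared, and its tight examples are small networks with two or three matrices.

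The theory of oblivious routing treats all traffic matrices at once and measures the loss in terms of the size of the network. Räcke [10] showed that every undirected network with $n$ nodes has a routing within $O(\log n)$ of optimal for every matrix. This is now known to be achievable by a single electrical routing [4]. Matching lower bounds on two-dimensional meshes are due to Bartal and Leonardi [3] and Maggs et al. [6]. Lower bounds for random demands from a known distribution appear in [5], and sparse traffic on tori is treated in [11]. We know of no earlier lower bound for meshes of fixed dimension that grows faster than $\log M$.

Directed networks are much worse for oblivious routing. With $F$ flows the worst ratio is $\Theta(\sqrt F)$ [1,2], and the directed example in Section IV is a weighted version of the construction of Azar et al. [2]. Our results show that this difference between directed networks and meshes disappears when the number of matrices is the only parameter.

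Placing traffic at many length scales is an idea from [3,6]. The surfaces in our main construction are Weierstrass-type sums with random signs. We use the classical fact that $L$ random perturbations of slope $\delta$ have total slope of order $\delta\sqrt L$. A similar square-root effect governs Euclidean embeddings of diamond graphs [9]. The new ingredient is the use of one family of such surfaces to confine the traffic of all scales simultaneously.

## III. Problem Formulation

We first restate the combined problem of [8], allowing general capacities. We then say what it means for one instance to reproduce another.

### A. Combined Optimal Routing Problem

**Network –** A network is a finite directed graph whose arcs, called channels, have capacities $c(e)\ge0$. It is *symmetric* if its channels come in opposite pairs of equal capacity. Such a pair is called a link.

**Mesh –** A $d$-dimensional mesh of side $N$ is a symmetric network on $\{0,\dots,N-1\}^d$, or on a translate of this set, with a link between every two nodes at distance one. It is *uniform* if all capacities are $1$.

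**Instance –** An instance consists of a network and nonzero traffic matrices $D_1,\dots,D_M$. A flow is a pair $f=\langle s,t\rangle$ of distinct nodes whose demand vector $(D_1(f),\dots,D_M(f))\ge0$ is nonzero. We assume that each flow has a path of positive capacity. Two matrices *share* $f$ if both give it positive demand.

**Routing –** A routing assigns to each flow a probability distribution on finitely many walks from its source to its destination, using channels of positive capacity. The distribution is the same for all matrices. The traffic of $D_i$ on a channel $e$ is
$$T_i(e)=\sum_f D_i(f)\,\mathbb E[\text{number of times the walk of } f \text{ uses } e].$$
Shortening walks to simple paths never increases traffic.

**Maximum Channel Load –** The load $W_i$ of a routing is the maximum of $T_i(e)/c(e)$ over channels of positive capacity. Its minimum over all routings is the specialized optimal load $W_i^*>0$.

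Given probabilities $p_i>0$, combined optimal routes minimize $\sum_i p_iW_i$, and we denote their loads by $\overline W_i$. For unit capacities, flow decomposition shows that this is Problem (2) of [8]. The loss is
$$\frac{\sum_i p_i\overline W_i}{\sum_i p_iW_i^*}.$$

### B. Simulation of One Instance by Another

Let $I$ and $J$ be instances with $M$ matrices each. We say that $J$ *$\varepsilon$-simulates* $I$ if the following hold.

1. For every routing of either instance, with loads $W_1,\dots,W_M$, the other instance has a routing with loads at most $(1+\varepsilon)W_1,\dots,(1+\varepsilon)W_M$.
2. The demand vector of every flow of $J$ is a positive multiple of that of a flow of $I$.

The first condition preserves every $W_i^*$ within a factor $1+\varepsilon$. It also preserves the optimal expected load within that factor, for all choices of the probabilities at once. The second ensures that two matrices share a flow in $J$ only if they do in $I$.

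A class of networks *simulates* $I$ if, for every $\varepsilon>0$, some instance on a network of the class $\varepsilon$-simulates $I$. Simulations can be composed.

## IV. Performance Evaluation on General Networks

We start with the guarantee that will turn out to be best possible on meshes.

**Theorem 1.** *Let $q_i=p_iW_i^*$, and let $\mathcal S$ contain every pair $\{i,j\}$ of distinct indices such that $D_i$ and $D_j$ share a flow. On every network,*
$$\sum_i p_i\overline W_i\ \le\ \sum_i q_i+\sum_{\{i,j\}\in\mathcal S}\sqrt{q_iq_j}. \tag{1}$$
*In particular, the loss is at most $(M+1)/2$.*

*Proof:* Put $\lambda_i=\sqrt{p_i/W_i^*}$. For a flow $f$, let $x_i=\lambda_iD_i(f)$. We route $f$ by following the specialized optimal routes of $D_j$ with a probability $\alpha_j$, chosen as follows. If only one $x_j$ is positive, set that $\alpha_j$ to $1$. Otherwise let $x_a\ge x_b$ be the two largest entries, and set
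$$\alpha_b=\frac{x_b}{2x_a},\qquad \alpha_a=1-\alpha_b.$$
All other $\alpha_j$ are zero.

We claim that $\alpha_jx_i\le x_j/2$ whenever $i\ne j$. Only the second case needs checking. For $j=b$ the claim follows from $x_i\le x_a$. For $j=a$ it follows from $x_i\le x_b$ and $x_b-x_b^2/(2x_a)\le x_a/2$.

Thus $\alpha_jD_i(f)\le \frac{\lambda_j}{2\lambda_i}D_j(f)$ for $i\neq j$, and the left side is zero unless $\{i,j\}\in\mathcal S$. Adding the traffic of all flows on any channel gives
$$W_i\le W_i^*+\sum_{j:\{i,j\}\in\mathcal S}\frac{\lambda_j}{2\lambda_i}W_j^*.$$
Multiplying by $p_i$ and summing proves (1). The last assertion follows from $\sqrt{q_iq_j}\le(q_i+q_j)/2$. ∎

The following directed example, adapted from [2], attains (1). Fix the probabilities, a set $\mathcal S$ of pairs, and numbers $w_i>0$. Put $c_i=\sqrt{p_iw_i}$. Take a sink $t$ and nodes $v_1,\dots,v_M$, with a channel of capacity $c_i$ from $v_i$ to $t$. For each $\{i,j\}\in\mathcal S$, add a node $u_{ij}=u_{ji}$ with channels of capacity $\max_l c_l$ to $v_i$ and $v_j$. The nonzero demands are
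$$D_i(v_i,t)=w_ic_i,\qquad D_i(u_{ij},t)=w_ic_j.$$

The first demand forces $W_i^*\ge w_i$. Sending each $\langle u_{ij},t\rangle$ through $v_j$ shows that $W_i^*=w_i$. Now suppose that a combined routing sends a fraction $y_{ij}$ of $\langle u_{ij},t\rangle$ through $v_i$. The channel from $v_i$ to $t$ gives
$$p_iW_i\ge c_i^2+\sum_{j:\{i,j\}\in\mathcal S} y_{ij}c_ic_j.$$
Since $y_{ij}+y_{ji}=1$, summing over $i$ shows that (1) holds with equality.

## V. Performance Evaluation on Uniform Meshes

In the example above, each flow is confined to at most two paths. To confine flows in a mesh, we place them at many scales in such a way that detours at all scales must cross the same cuts. A routing of small load can then afford detours at only a small fraction of the scales. We first show this effect in two dimensions, where the cuts are straight lines.

### A. Two-Dimensional Meshes

**Theorem 2.** *Let $K\ge4$ be an integer and let $M=2K^2+1$. On the uniform two-dimensional mesh of side $K^M+K^{M-1}$, there is an uncertainty set of $M$ matrices whose loss is at least $(K-3)/2$.*

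*Proof:* Put $L=2K^2$, $X=K^{L+1}$ and $N=X+K^L$. We define blocks of consecutive rows recursively. The block $B_0$ is empty. The block $B_k$ consists of a copy of $B_{k-1}$, then a *lane of level $k$* with $K^{k-1}$ rows, and then another copy of $B_{k-1}$. Thus $B_k$ has at most $K^k/(K-2)$ rows. Its $2^k-1$ lanes have $2^k$ horizontal borders in total.

Place $B_L$ at the bottom of the mesh. It contains $2^{L-k}$ lanes of level $k$, each in the middle of its own copy of $B_k$. Any two of these lanes are separated by a lane with at least $K^k$ rows.

For every row $y$ in a lane of level $k$ and every $0\le x<X$, create a flow of level $k$ from $(x,y)$ to $(x+K^k,y)$. We index the matrices by $0,\dots,L$.

- The matrix $D_0$ has probability $1/2$. For every $k$, it gives demand $K^{-k}$ to each flow of level $k$.
- For $k\ge1$, the matrix $D_k$ has probability $1/(2L)$. It gives demand $K^{1-k}$ to each flow of level $k$ and nothing to the others.

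Straight routes show that $W_0^*\le1$. For $D_k$, choose $j$ uniformly from $\{0,\dots,K-1\}$, go up $jK^{k-1}$ rows, go across, and come down. Different lanes of level $k$ use disjoint sets of rows. A horizontal channel carries at most $K^k\cdot K^{1-k}/K=1$, and a vertical channel carries at most $K^{k-1}\cdot K^{1-k}=1$. Hence $W_k^*\le1$.

Consider any combined routing. Let $\alpha_k$ be the fraction of the demand of level $k$ whose walk leaves its copy of $B_k$. This fraction is the same under $D_0$ and $D_k$.

The total demand of $D_k$ is $2^{L-k}X$. A walk that stays in its block makes at least $K^k$ rightward steps there. The copies of $B_k$ contain at most $2^{L-k}NK^k/(K-2)$ rightward channels, so
$$W_k\ge(1-\alpha_k)(K-2)\frac XN.$$

Under $D_0$, the total demand of level $k$ is $2^{L-k}X/K$. A walk that leaves its block and returns crosses at least $2^{k-1}$ borders in the upward direction. At most $2^LN$ upward channels cross borders. Writing $\bar\alpha$ for the mean of the $\alpha_k$, we obtain
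$$W_0\ge\frac{1}{2^LN}\sum_{k=1}^L\alpha_k\frac{2^{L-1}X}{K}=\bar\alpha K\frac XN.$$

The expected load is therefore at least
$$\frac{X}{2N}\bigl(\bar\alpha K+(1-\bar\alpha)(K-2)\bigr)\ge\frac{K(K-2)}{2(K+1)}\ge\frac{K-3}{2}.$$
Since every specialized optimal load is at most $1$, the theorem follows. ∎

Listing $D_0$ a total of $2K^2$ times gives the same loss with $4K^2$ equally likely matrices.

### B. Meshes of Higher Dimension

With curved cuts, lanes can be given a prescribed capacity at every position. This leads to our main result.

**Theorem 3.** *For each fixed $d\ge4$, uniform $d$-dimensional meshes simulate every instance on every directed capacitated network. Uniform three-dimensional meshes simulate every instance on a symmetric planar network.*

The proof has three parts. We first remove one-way channels, then impose the mesh topology, and finally make all capacities equal at the cost of one extra dimension.

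**Lemma 1.** *Symmetric networks simulate every instance.*

*Proof:* Let $E$ be the set of channels of positive capacity. List the simple paths of each flow $f$ as $P_{f,j}$, $j\in\mathbb Z_k$, repeating paths so that the same $k$ serves all flows. Take a Hadamard matrix whose order $n$ is a sufficiently large power of two. Assign a different row $\eta_{f,z}\in\{\pm1\}^n$ to each pair $(f,z)$ with $z\in\mathbb Z_k$.

Consider the integer lattice with orthonormal basis $[e,a,b]$, where $e\in E$, $a\in\mathbb Z_k$ and $1\le b\le n$. Define
$$v_{f,z,j,e}=\sum_{b=1}^n\eta_{f,z}(b)\,[e,z+j,b],\qquad w_{f,z,j}=\sum_{e\in P_{f,j}}v_{f,z,j,e}.$$
Two vectors $v$ with different indices have disjoint supports or use different Hadamard rows on the same support. They are therefore orthogonal, and each has squared length $n$.

Let $\Gamma$ be the quotient of the lattice by the relations $w_{f,z,j}=w_{f,z,j'}$. Write $w_{f,z}\in\Gamma$ for the common image. Given $(f,z)$ and a channel $e_j\in P_{f,j}$ for each $j$, consider
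$$\phi(x)=\Bigl\langle x,\ \sum_jv_{f,z,j,e_j}\Bigr\rangle. \tag{2}$$
It equals $n$ on every $w_{f,z,j}$, and it vanishes on every $w_{f',z',j}$ with $(f',z')\ne(f,z)$. Hence $\phi$ is a well-defined homomorphism on $\Gamma$. In particular, the elements $\pm w_{f,z}$ are nonzero and distinct.

The group $\Gamma$ is the product of some $\mathbb Z^r$ and a finite group. Taking large boxes in $\mathbb Z^r$ gives finite nonempty sets $X\subseteq X^+\subseteq\Gamma$ such that $|X^+|\le(1+\varepsilon)|X|$ and $X^+$ contains everything reachable from $X$ in at most $n|E|$ steps $\pm[e,a,b]$.

The new network has node set $X^+$. Whenever $x$ and $x+[e,a,b]$ are both nodes, join them by a link with label $(e,a,b)$ and capacity $c(e)$. Loops and parallel links are allowed. Each flow $f$ has the $2k|X|$ copies
$$\langle x,\ x+\sigma w_{f,z}\rangle,\qquad x\in X,\quad z\in\mathbb Z_k,\quad \sigma=\pm1,$$
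each with the demand vector of $f$.

Suppose that an original routing uses $P_{f,j}$ with probability $y_{f,j}$. With that probability, let a copy add the signed basis vectors of $\sigma w_{f,z,j}$ one at a time, in a fixed order. Fix a new channel with label $(e,a,b)$ and a pair $(f,j)$ with $e\in P_{f,j}$. At most one copy of $f$ uses this channel on its $j$th walk, and it does so once. Indeed, the label determines $z=a-j$, the direction determines $\sigma$, and the position determines $x$. The channel therefore carries at most $T_i(e)$, so no load increases.

Conversely, take a routing of the new instance with loads $W_i$. For a walk of the copy $\langle x,x+\sigma w_{f,z}\rangle$, let $m(e,a)$ count the steps with labels $(e,a,\cdot)$, and put
$$\mu_j=\frac1n\min_{e\in P_{f,j}}m(e,z+j).$$
Apply (2) with each $e_j$ attaining this minimum. Along the walk, $\phi$ changes by $\pm n$. A step changes it by $\pm1$ if its label is $(e_j,z+j,\cdot)$ for some $j$, and by $0$ otherwise. It follows that $\sum_j\mu_j\ge1$.

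Route $f$ by choosing a uniformly random copy, sampling its walk, and using $P_{f,j}$ with probability $\mu_j/\sum_l\mu_l\le\mu_j$. Given the walk, the probability of using $e$ is at most $\sum_am(e,a)/n$. At most $2kn|X^+|$ new channels have a label $(e,\cdot,\cdot)$. Thus
$$T_i(e)\le\frac{2kn|X^+|\,c(e)W_i}{2k|X|\,n}\le(1+\varepsilon)c(e)W_i.$$
This holds for every $e$ and $i$, as required. ∎

**Lemma 2.** *Three-dimensional meshes with nonnegative capacities simulate every instance on a symmetric network. If the network is planar, two dimensions suffice.*

*Proof:* Delete loops and merge parallel links, adding their capacities. The resulting graph is a minor of a sufficiently large three-dimensional mesh. To see this, represent node $v$ by row $v$ of one layer together with column $v$ of the next layer. These sets are disjoint, connected and pairwise adjacent. Every planar graph is a minor of a sufficiently large two-dimensional mesh [12].

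In either case we have disjoint connected node sets $U_v$, and for each original link $uv$ we can choose a mesh link between $U_u$ and $U_v$. Give the chosen link capacity $c(uv)$. Give all links inside the sets $U_v$ capacity $\max_i\sum_fD_i(f)/W_i^*$, and give all remaining links capacity zero. Move the demands of each node $v$ to one node of $U_v$.

Simple paths lift to simple paths, and the internal links then have load at most $W_i^*$ under $D_i$. In the other direction, contracting the sets $U_v$ turns a mesh routing into an original routing. Neither operation increases any $W_i$. ∎

**Lemma 3.** *For $d\ge2$, uniform $(d+1)$-dimensional meshes simulate every instance on a $d$-dimensional mesh with nonnegative capacities.*

*Proof:* Let $I$ be the given instance, on a mesh of side $n$. We place copies of $I$ in disjoint slabs whose thickness represents capacity. There will be $L$ scales. Each adds slopes of order $\delta$ to the cuts that bound the slabs, and each offers these cuts traffic of order $\delta$ per unit area. Choosing $L\delta^2$ small keeps the slabs nearly flat, and choosing $L\delta$ large makes it expensive to leave them.

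**Step 1: The thickness profile.** Fix $\theta\in(0,1/4]$ with $1/\theta$ an integer. Identify each node $a$ of $I$ with the cube $a+[0,1)^d$, and repeat this arrangement with period $n$ in every coordinate. A link of $I$ corresponds to a face between two cubes. Assign capacity zero to the faces that separate different periods.

The *tube* of a link $aa'$ is the convex hull of $a+[\theta,1-\theta]^d$ and $a'+[\theta,1-\theta]^d$. For each link $e$, choose a smooth function $\chi_e$ with values in $[0,1]$ that equals $1$ on the tube and is supported in the interior of the union of the two closed cubes. Let $h$ be the periodic extension of $\theta+\sum_ec(e)\chi_e$, where the sum is over links. Then
$$h\ge\theta\ \text{ everywhere},\qquad h\ge c(e)\ \text{ on the tube of } e,\qquad h\le c(e)+\theta\ \text{ on the face } e. \tag{3}$$
Let $H$ bound the absolute values of $h$ and of its first and second partial derivatives.

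**Step 2: The slabs.** Put $\delta=L^{-2/3}$, with the integer $L$ so large that
$$64d^3H^2L\delta^2\le\theta,\qquad (4d+2)n^d\le\theta L\delta. \tag{4}$$
In particular, $\delta H\le\sqrt L\,\delta H\le1/(8d)$. For a multiple $b$ of $2/\theta$ and $1\le k\le L$, define
$$r_k=b^{L+1-k},\qquad h_k(x)=\delta r_k\,h(x/r_k),\qquad N=nr_1.$$
The first partial derivatives of $h_k$ are bounded by $\delta H$, and the second by $\delta H/r_k$. Since $\delta\theta r_k\le h_k\le\delta Hr_k$, we can take $b$ so large that
$$\theta\delta b\ge1,\qquad \frac{2dn\delta H}{b}\le\frac1{8d},\qquad 4+\sum_{l>k}h_l<\theta h_k\ \text{ everywhere, for all } k. \tag{5}$$

Our uniform mesh has nodes $(x,z)$ with $x\in\{0,\dots,N-1\}^d$ and $-N/2\le z<N/2$. We call the last coordinate vertical. For a string $\omega$ of at most $L$ signs, let
$$g_\omega=\sum_l\omega_lh_l.$$
Each string $\omega$ of length $k-1$ defines a *slab of level $k$* and an enlarged slab:
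$$S_\omega=\{(x,z):|z-g_\omega(x)|\le(1-\theta)h_k(x)+2\},$$
$$S_\omega^+=\{(x,z):|z-g_\omega(x)|\le(1+\theta)h_k(x)\}.$$
By (5), points of $S_\omega$ satisfy $|z|\le2\delta Hr_1<N/2$, so the slabs fit in the mesh.

The slabs $S_\omega$ are pairwise disjoint. Indeed, if $\omega'$ begins with $\omega$ followed by $+$, then every point of $S_{\omega'}$ satisfies
$$z-g_\omega\ge h_k-\sum_{l>k}h_l-2>(1-\theta)h_k+2.$$
Such a slab lies strictly above $S_\omega$. Likewise, a slab whose string begins with $\omega$ followed by $-$ lies strictly below $S_\omega$. Applying this to the longest common prefix of two strings proves disjointness.

**Step 3: The traffic matrices.** A *cell of level $k$* is one of the $(N/(nr_k))^d$ half-open cubes of side $nr_k$ that tile $[0,N)^d$. A *site of level $k$* is a pair $(\omega,Q)$, with $\omega$ of length $k-1$ and $Q$ such a cell, for which all first partial derivatives of $g_\omega$ are at most $1/(4d)$ in absolute value on $Q$.

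Fix $Q$ and choose $\omega$ uniformly. At a fixed point of $Q$, each partial derivative of $g_\omega$ has mean zero and variance at most $L\delta^2H^2$. Across $Q$ it changes by at most
$$dnr_k\sum_{l<k}\frac{\delta H}{r_l}\le\frac1{8d}.$$
Chebyshev's inequality, a union bound over the $d$ coordinates, and (4) show that $(\omega,Q)$ is a site with probability at least $1-\theta$.

Consider a site of level $k$. Write $r=r_k$ and $m=(1-2\theta)r$, and let $o$ be the lowest corner of $Q$. Choose $u$ uniformly from the $m^d$ integer points of $[\theta r,(1-\theta)r)^d$. Independently choose $\zeta$ uniformly from $[-(1-\theta),1-\theta]$, and put
$$Z(x)=g_\omega(x)+\zeta h_k(x).$$
Represent each node $a$ of $I$ by the mesh node $(x_a,\lfloor Z(x_a)\rfloor)$, where $x_a=o+ra+u$.

Each flow $f$ is now represented by a random pair of mesh nodes. In the $i$th new matrix, distribute the demand $\Lambda_kD_i(f)$ over these pairs according to their probabilities, where
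$$\Lambda_k=2(1-\theta)\,\delta r\,m^{d-1}.$$
Do this at every site. Different flows or different sites give different pairs. This defines an instance $J$ that satisfies the second condition of a simulation.

**Step 4: From a routing of $I$ to a routing of $J$.** Take a routing of $I$ with loads $W_i$, and fix a site. Sample a walk independently of $u$ and $\zeta$. Replace each step $a\to a'$ by the $r$ unit steps of the straight segment from $x_a$ to $x_{a'}$. Lift each unit step $x\to x'$ by moving horizontally at height $\lfloor Z(x)\rfloor$ and then vertically to height $\lfloor Z(x')\rfloor$. Conditioning on the endpoints gives a distribution of walks for each flow of $J$.

Since we are at a site, $|Z(x')-Z(x)|\le1/(2d)$. Each unit step therefore needs at most one vertical step. The lifted walk stays in the part of $S_\omega$ above $Q$, so different sites use disjoint channels.

Fix a unit step $x\to x'$. It can be used only if $d-1$ coordinates of $u$ take prescribed values, which has probability at most $m^{-(d-1)}$. For each $u$, it belongs to the segment of at most one channel $e$ of $I$. In that case $x/r$ lies in a translate of the tube of $e$, so $T_i(e)\le h(x/r)W_i$ by (3). The traffic of this site that takes the step is thus at most
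$$\Lambda_k\,m^{-(d-1)}h(x/r)W_i=2(1-\theta)h_k(x)W_i.$$
The number $Z(x)$ is independent of $u$ and of the sampled walk, and is uniform on an interval of length $2(1-\theta)h_k(x)$. Hence the part of this traffic for which $Z(x)$ lies in a given interval of length $\ell$ is at most $\ell W_i$.

A horizontal channel corresponds to one unit step and an interval of length $1$. A vertical channel above $x'$ can follow any of $2d$ unit steps $x\to x'$, and each of them requires $Z(x)$ to lie in an interval of length $1/(2d)$. In both cases the traffic is at most $W_i$. So no load increases.

**Step 5: From a routing of $J$ to a routing of $I$.** Take a routing of $J$ with loads $W_i$. Choose a level $k$, a string of length $k-1$ and a cell of level $k$, each uniformly, and condition on obtaining a site. The conditioning event has probability $\kappa\ge1-\theta$. For a flow $f$ of $I$, choose its representative pair at this site as in Step 3, and sample the walk of that pair.

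Say that the walk *escapes* if it leaves $S_\omega^+$. Project it by $(x,z)\mapsto x/r_k$ and record the unit cubes that it visits. If it neither escapes nor crosses a face of capacity zero, this record is a walk for $f$ in $I$, and we use it. Otherwise we use a fixed simple path for $f$ of positive capacity.

To analyze this routing, let $\Phi\ge0$ be any function of the site and the sampled walk. Let $\Phi_{i,k}$ be the sum of $\Phi$ over the walks of all sites of level $k$, each weighted by the rate it carries under the $i$th matrix of $J$. A given site of level $k$ is chosen with probability $2^{1-k}(nr_k/N)^d/(L\kappa)$. Dividing by $\Lambda_k$ gives
$$\sum_fD_i(f)\,\mathbb E_f[\Phi]=\frac{\gamma\,(n/N)^d}{L\delta}\sum_{k=1}^L2^{-k}\Phi_{i,k}, \tag{6}$$
where $\mathbb E_f$ refers to the sampling for $f$, and
$$\gamma=\frac1{\kappa(1-\theta)(1-2\theta)^{d-1}}\le(1-2\theta)^{-d}.$$

We first apply (6) to walks that do not escape. Fix one of the $2dn^d$ oriented faces $e$ of a period. Let $\Phi$ count the crossings of its periodic translates by the projected walk, with $\Phi=0$ for escaping walks. A mesh channel that makes such a crossing has an endpoint with $x/r_k$ on the face. By (3) and (5), the number of these channels within one enlarged slab of level $k$ is at most
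$$\Bigl(\frac N{nr_k}\Bigr)^dr_k^{d-1}\bigl[2(1+\theta)\delta r_k(c(e)+\theta)+1\bigr]\le2\delta\Bigl(\frac Nn\Bigr)^d(1+\theta)(c(e)+2\theta).$$
Each channel carries at most $W_i$, and there are $2^{k-1}$ slabs of level $k$. Thus (6) gives
$$\sum_fD_i(f)\,\mathbb E_f[\Phi]\le\gamma(1+\theta)(c(e)+2\theta)W_i. \tag{7}$$

Next let $\Phi$ be the indicator of escape. For $\sigma\in\{\pm1\}^L$, let $C_\sigma$ be the set of mesh channels with exactly one endpoint in $\{z\le g_\sigma(x)\}$. A walk that escapes upward starts in $S_\omega$ and reaches a point above $S_\omega^+$. By (5), it uses a channel of $C_\sigma$ for every $\sigma$ that begins with $\omega$ followed by $+$. Downward escapes are analogous. An escaping walk of level $k$ therefore meets at least a fraction $2^{-k}$ of the cuts. Averaging over uniform $\sigma$, we obtain
$$\sum_{k=1}^L2^{-k}\Phi_{i,k}\le W_i\ \mathbb E_\sigma|C_\sigma|. \tag{8}$$

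The cut $C_\sigma$ contains at most $N^d$ vertical links. Above a pair of neighbors $x,x'$, it contains at most $1+|g_\sigma(x)-g_\sigma(x')|$ horizontal links. Independence of the signs gives
$$\mathbb E_\sigma|g_\sigma(x)-g_\sigma(x')|\le\sqrt L\,\delta H\le1.$$
There are at most $dN^d$ pairs of neighbors and two channels per link, so $\mathbb E_\sigma|C_\sigma|\le(4d+2)N^d$. Combining (4), (6) and (8) yields
$$\sum_fD_i(f)\Pr\nolimits_f[\text{escape}]\le\frac{\gamma(4d+2)n^d}{L\delta}W_i\le\gamma\theta W_i. \tag{9}$$

The demand sent on the fixed paths is bounded by (9) plus the sum of (7) over oriented faces of capacity zero. Hence every channel $e$ of $I$ with $c(e)>0$ has
$$T_i(e)\le(1-2\theta)^{-d}\Bigl[(1+\theta)(c(e)+2\theta)+\theta+4dn^d\theta(1+\theta)\Bigr]W_i.$$
The coefficient of $W_i$ depends only on $I$, $e$ and $\theta$, and it tends to $c(e)$ as $\theta\to0$. For sufficiently small $\theta$, the instance $J$ therefore $\varepsilon$-simulates $I$. ∎

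*Proof of Theorem 3:* Lemmas 1 and 2 move any instance to a three-dimensional mesh with nonnegative capacities. After adding nodes and links of capacity zero, we may regard it as a mesh of dimension $d-1$. Lemma 3 then gives a uniform $d$-dimensional mesh. For a symmetric planar network, use the planar case of Lemma 2, followed by Lemma 3. ∎

### C. Tightness of the Performance Bound

We can now transfer the example of Section IV. The result is that (1) is the best guarantee on these meshes in terms of the probabilities, the specialized optimal loads, and the pairs of matrices that may share flows.

**Theorem 4.** *Fix $d\ge4$, probabilities $p_i>0$, numbers $w_i>0$, a set $\mathcal S$ of pairs of distinct indices, and $\varepsilon>0$. There is an instance on a uniform $d$-dimensional mesh in which $W_i^*=w_i$ for every $i$, only pairs in $\mathcal S$ share flows, and*
$$\sum_ip_i\overline W_i\ge(1-\varepsilon)\Bigl(\sum_ip_iw_i+\sum_{\{i,j\}\in\mathcal S}\sqrt{p_iw_i\,p_jw_j}\Bigr).$$
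*In particular, the supremum of the loss over uniform $d$-dimensional meshes and sets of $M$ matrices is exactly $(M+1)/2$, even for equal probabilities.*

*Proof:* Apply Theorem 3, with accuracy $\varepsilon'$, to the example of Section IV. Each specialized optimal load is within a factor $1+\varepsilon'$ of $w_i$. Rescale each matrix to make this load exactly $w_i$. The simulation and the rescaling together decrease the optimal expected load by at most a factor $(1+\varepsilon')^2$. Taking $\varepsilon'$ small proves the inequality.

For the last assertion, take $p_i=1/M$, $w_i=1$ and all pairs in $\mathcal S$. The expression in parentheses is then $(M+1)/2$, and Theorem 1 gives the matching upper bound. ∎

Applying the planar case of Theorem 3 to the instance of Theorem 2 shows in the same way that the loss can be $\Omega(\sqrt M)$ on uniform three-dimensional meshes.

## VI. Summary and Future Work

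We showed that uniform four-dimensional meshes reproduce, to any accuracy, the load tradeoffs of every uncertainty set on every directed network. The worst loss of averaged optimal routing on these meshes therefore has supremum $(M+1)/2$, and the finer bound (1) is sharp for every choice of its parameters.

Two questions remain. In dimensions two and three, our bounds place the worst loss between $\Omega(\sqrt M)$ and $(M+1)/2$, and we do not know its order. Also, the meshes in our constructions are far larger than practical networks, so the results limit size-independent guarantees and do not predict performance on small meshes. Some growth is unavoidable, since the $O(\log n)$ bound of [10] applies to symmetric networks up to a factor two, and a loss of order $M$ thus needs exponentially many nodes. It would be interesting to know whether $2^{O(M)}$ nodes suffice in a fixed dimension.
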